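# A Short Proof of the Classification of Reverse-Complement Equivariant Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A DNA fragment can be read on either strand, which makes reverse complementation (RC) a natural symmetry for neural networks in genomics. Mallet and Vert classified the linear layers and the pointwise activations that are equivariant to translations and RC. Most of the work in their proof concerns activations, and goes through three lemmas and several nested case distinctions. Here we prove the whole classification with no auxiliary lemma and no external result. The key observation is that if the RC action mixes two channels, then the increments of an equivariant activation do not depend on their starting point, so the activation is affine. What remains is the scalar equation $\theta(rx)=r\theta(x)$. For linear layers, a single identity yields both the convolution formula and the constraint on its kernel.

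## 1 Introduction

When a prediction problem has a known symmetry, a network can be made to respect it by composing layers that each commute with it. Steerable convolutional networks [3] provide a general framework for this, and raise two questions for each symmetry group: which linear layers are allowed, and which activations can be placed between them?

For DNA sequences, the group is generated by translations and RC. Shrikumar et al. [11] obtained equivariant networks by sharing parameters between pairs of channels. Mallet and Vert [8] then answered both questions for an arbitrary linear action of RC on the channels. The equivariant linear layers are convolutions whose kernels have even and odd blocks [8, Theorem 2]. A non-affine activation can be equivariant only if RC permutes and rescales the channels, and the scaling factors decide whether it may be arbitrary, must be odd, or must be a leaky ReLU [8, Theorem 3].

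Both halves of this classification have relatives. The linear half is an instance of the theory of steerable kernels [2, 12]. Pointwise activations were studied for finite groups by Wood and Shawe-Taylor [13], and Pacini et al. [10] classified continuous activations for arbitrary matrix groups. Short arguments exist under stronger hypotheses. One can differentiate the equivariance relation when the activation is regular enough [4, 7], or ask that a representation commute with all activations at once [9]. These do not give the theorem of [8], which concerns a single function that need not be differentiable anywhere.

In this paper we give a short proof at full strength. Its main step is the reduction of Pexider's functional equation to Cauchy's, which is classical in the study of the general linear functional equation [1, Section 2.2.6; 5, Section 13.10]. Our contribution is to apply it before anything else is known about the activation, which makes most of the original argument unnecessary. Section 2 states the results with the numbering of [8], Section 3 compares the proofs, and the Appendix gives ours in full.

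## 2 Methods

### 2.1 Group action and feature spaces

Let $\mathbb Z_2=\{1,-1\}$ and $G=\mathbb Z\rtimes\mathbb Z_2$. A representation $\rho$ of $\mathbb Z_2$ on $\mathbb R^D$ is specified by a matrix $R=\rho(-1)$ with $R^2=I$. The *$\rho$-feature space* $F$ consists of the signals $f:\mathbb Z\to\mathbb R^D$, on which $G$ acts by

$$(\pi(ts)f)(x)=\rho(s)f(s(x-t)),\qquad t\in\mathbb Z,\ s\in\mathbb Z_2. \tag{1}$$

For one-hot encoded DNA, $D=4$ and $R$ exchanges A with T and C with G. A map between feature spaces is *equivariant* if it intertwines their actions.

The elements with $s=-1$ act as the *reflections*

$$(J_cf)(x)=Rf(c-x),\qquad c\in\mathbb Z.$$

Each $J_c$ is its own inverse, and translation by $c$ equals $J_cJ_0$. A map is therefore equivariant exactly when it intertwines all reflections.

**Theorem 1.** *Every representation of $\mathbb Z_2$ on $\mathbb R^D$ has the form $\rho(s)=P\,\mathrm{Diag}(I_a,sI_b)P^{-1}$, with $P$ invertible and $a+b=D$.*

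As in [8], we call $(P,a,b)$ a *type* of $\rho$.

### 2.2 Equivariant linear layers

We use primes for objects attached to the output space. Let $\delta_yv$ be the signal equal to $v$ at position $y$ and to zero elsewhere. Let $E\subseteq F$ be any $G$-invariant subspace containing these signals, for example $F$ itself. By a *linear layer* we mean a linear map $\phi:E\to F'$ such that

$$\phi(f)(0)=\sum_{y\in\mathbb Z}\phi\big(\delta_yf(y)\big)(0)\qquad\text{for all }f\in E. \tag{S}$$

Sums over $\mathbb Z$ are always required to converge absolutely.

Condition (S) makes a convention of [8] explicit. It holds for every linear map on finitely supported signals, which is how DNA fragments are encoded there. It also follows from the expansion $\phi(f)(x)=\sum_yk(x,y)f(y)$ with which their direct proof begins. No generality is lost, since every convolution satisfies (S). On the space of all signals, the next theorem would be false without it (Appendix A.4).

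**Theorem 2** (Mallet and Vert). *Let $\rho$ and $\rho'$ have types $(P,a,b)$ and $(P',a',b')$. A linear layer $\phi:E\to F'$ is equivariant if and only if*

$$\phi(f)(x)=\sum_{y\in\mathbb Z}\kappa(y-x)f(y)\qquad\text{for all }f\in E,\ x\in\mathbb Z, \tag{2}$$

*for a kernel $\kappa:\mathbb Z\to\mathbb R^{D'\times D}$ with*

$$\kappa(-x)=R'\kappa(x)R\qquad\text{for all }x\in\mathbb Z. \tag{3}$$

*The solutions of (3) are exactly the kernels*

$$\kappa(x)=P'\begin{pmatrix}\alpha(x)&\beta(x)\\ \gamma(x)&\delta(x)\end{pmatrix}P^{-1}, \tag{4}$$

*with row blocks of sizes $a',b'$ and column blocks of sizes $a,b$, in which $\alpha,\delta$ are even and $\beta,\gamma$ are odd.*

The proof is in Appendix A.2. The reflection $J_x$ exchanges positions $x$ and $0$, so it expresses the output at $x$ through the output at $0$. The resulting formula gives (3) when $x=0$, and then (2) for every $x$.

### 2.3 Equivariant nonlinear layers

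A function $\theta:\mathbb R\to\mathbb R$ defines a map $\bar\theta:F\to F$ by acting on each channel at each position. We call $\theta$ a *leaky ReLU* if, for some real numbers $\alpha_+$ and $\alpha_-$, it equals $\alpha_+x$ for $x\ge0$ and $\alpha_-x$ for $x\le0$. We write $\mathbf 1$ for the all-ones vector.

**Theorem 3** (Mallet and Vert). *Suppose that $\theta$ has left and right derivatives $\theta'_-(0)$ and $\theta'_+(0)$ at $0$. Then $\bar\theta$ is equivariant if and only if at least one of the following holds:*

1. *$\theta$ is linear.*
2. *$\theta$ is affine and $R\mathbf 1=\mathbf 1$.*
3. *$\theta$ is not affine, and there are a permutation matrix $\Pi$, integers $a,b,c,d\ge0$ and real numbers $\lambda_1,\dots,\lambda_a>0$ such that*

$$\Pi^{-1}R\,\Pi=\bigoplus_{i=1}^a\begin{pmatrix}0&\lambda_i\\ \lambda_i^{-1}&0\end{pmatrix}\oplus\begin{pmatrix}0&-1\\-1&0\end{pmatrix}^{\oplus b}\oplus(1)^{\oplus c}\oplus(-1)^{\oplus d} \tag{5}$$

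*and one of these conditions is met:*

- *(a) $b=d=0$ and every $\lambda_i$ equals $1$;*
- *(b) $b=d=0$, some $\lambda_i$ differs from $1$, and $\theta$ is a leaky ReLU;*
- *(c) $b+d>0$, every $\lambda_i$ equals $1$, and $\theta$ is odd.*

The statement in [8] also assumes that $\theta$ is continuous, which is not needed. The proof is in Appendix A.3. It shows that, for non-affine $\theta$, each row of $R$ has a single nonzero entry $r$. That row then imposes only the equation $\theta(rx)=r\theta(x)$. The possibilities $r=1$, $|r|\ne1$ and $r=-1$ account for (a), (b) and (c).

## 3 Comparison with earlier proofs

**The original proof for activations.** The main difficulty in Theorem 3 is to rule out a row of $R$ with two nonzero entries. In [8] this is Lemma 6, which rests on Lemmas 4 and 5. One first shows that $\theta-\theta(0)$ is a leaky ReLU, treating separately entries of modulus above, below and equal to $1$, with two sign patterns in the last case. A second analysis of signs shows that the two slopes agree. The constant $\theta(0)$ must later be restored and constrained.

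Step 1 of our proof replaces this chain by one substitution and one telescoping sum. It ignores the sizes and signs of the entries, does not centre $\theta$, and does not involve leaky ReLUs. We keep two elementary ingredients of [8] and prove them again: the reading of the block form from $R^2=I$, and the scaling limit in their Lemma 4. The latter is now needed only once.

**Other proofs for activations.** Pacini et al. [10] prove a more general theorem. Their approach, as they describe it, uses a duality between maximal families of functions and of matrices, matrix group theory, and the classification of the multiplicative subgroups of the reals. Deducing Theorem 3 from it still requires the block form and the scaling limit, so here that machinery would essentially replace Step 1 alone. We know the earlier work [13] through the account in [10], according to which it covers a narrower class of activations.

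The closest arguments in spirit are those of Godfrey et al. [4, Appendix E.2] and Li et al. [7, Lemma VI.2], which also reduce the problem to a single channel. They use derivatives of $\theta$ away from the origin; [7] treats $C^2$ functions and leaky ReLUs as separate cases. Step 1 takes a finite difference instead. It covers these cases together, along with all the other functions allowed in Theorem 3.

**Linear layers.** The direct proof in [8], modelled on [12], introduces a kernel with two arguments, derives its transformation law under a general element of $G$, and specializes that law twice. We read the layer at the origin, a standard device also used in [6], and we use only reflections. This removes the two-argument kernel and the separate treatment of translations. The gain is modest for this half, whose known proofs are already elementary.

## 4 Conclusion

The classification of translation- and RC-equivariant layers rests on two observations. A reflection carries any position to the origin, which determines the linear layers. An activation that commutes with a mixing of channels has increments independent of their starting point, which reduces the nonlinear case to a scalar equation. Neither observation requires representation theory, and the only analysis involved in the second is the definition of a one-sided derivative.

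## A Appendix

### A.1 Proof of Theorem 1

*Proof.* Since $R^2=I$, the usual splitting $v=\frac12(v+Rv)+\frac12(v-Rv)$ shows that $\mathbb R^D=\ker(R-I)\oplus\ker(R+I)$. Take as columns of $P$ a basis of the first summand followed by a basis of the second. □

### A.2 Proof of Theorem 2

*Proof.* Let $\phi$ be equivariant. Define $\kappa(y)v=\phi(\delta_yv)(0)$, so that (S) reads $\phi(f)(0)=\sum_y\kappa(y)f(y)$. Since $\phi=J'_x\phi J_x$,

$$\phi(f)(x)=R'\,\phi(J_xf)(0)=\sum_yR'\kappa(x-y)R\,f(y). \tag{6}$$

Taking $x=0$ and $f=\delta_yv$ gives $\kappa(y)=R'\kappa(-y)R$, which is (3). Substituting (3) into (6) gives (2).

Conversely, assume (2) and (3). For every $c$, the substitution $y=c-z$ gives

$$(J'_c\phi J_cf)(x)=\sum_zR'\kappa(z-c+x)R\,f(c-z)=\sum_y\kappa(y-x)f(y)=\phi(f)(x),$$

so $\phi$ is equivariant.

Finally, in terms of $K=P'^{-1}\kappa P$, condition (3) reads

$$K(-x)=\mathrm{Diag}(I_{a'},-I_{b'})\,K(x)\,\mathrm{Diag}(I_a,-I_b).$$

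The right side is $K(x)$ with its two off-diagonal blocks negated, so this is (4). □

### A.3 Proof of Theorem 3

*Proof.* The map $\bar\theta$ commutes with any rearrangement of positions. By (1), it is therefore equivariant if and only if

$$\theta\Big(\sum_jR_{ij}v_j\Big)=\sum_jR_{ij}\,\theta(v_j)\qquad\text{for every row }i\text{ and every }v\in\mathbb R^D. \tag{7}$$

For $\theta(x)=\alpha x+\beta$, this says $\beta\mathbf 1=\beta R\mathbf 1$, which gives cases 1 and 2. From now on, $\theta$ is not affine.

**Step 1: if (7) holds, no row of $R$ has two nonzero entries.** Suppose that $R_{ij}$ and $R_{ik}$ are nonzero, with $j\ne k$. Set $v_j=x/R_{ij}$, $v_k=y/R_{ik}$, and all other coordinates to zero. Then (7) takes the form

$$\theta(x+y)=A(x)+B(y)\qquad\text{for all }x,y\in\mathbb R,$$

for some functions $A$ and $B$. Thus the increment $\theta(x+y)-\theta(x)=B(y)-B(0)$ does not depend on $x$. For any $x$ and any $y>0$, cutting $[x,x+y]$ into $n$ equal parts gives

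$$\theta(x+y)-\theta(x)=n\big(\theta(y/n)-\theta(0)\big)\xrightarrow[n\to\infty]{}\theta'_+(0)\,y.$$

Hence $\theta$ is affine, a contradiction.

**Step 2: reduction to a scalar equation.** As $R$ is invertible, (7) forces each row to have exactly one nonzero entry. The form (5) also implies this property, so we may assume it for both directions of the theorem.

Write $(Rv)_i=r_iv_{\tau(i)}$ with $r_i\neq0$. Then $R^2=I$ says that $\tau(\tau(i))=i$ and $r_ir_{\tau(i)}=1$. After reordering the channels, $R$ is thus a direct sum of blocks $(\pm1)$ and $\left(\begin{smallmatrix}0&r\\1/r&0\end{smallmatrix}\right)$. Condition (7) becomes

$$\theta(rx)=r\,\theta(x)\qquad\text{for all }x\in\mathbb R\text{ and }r\in\{r_1,\dots,r_D\}. \tag{8}$$

**Step 3: solution of the scalar equation.** There are three possibilities.

- *Every $r_i$ equals $1$.* Then (8) always holds. This is (a).

- *Every $r_i$ equals $\pm1$, and $-1$ occurs.* Then (8) says that $\theta$ is odd. This is (c).

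- *Some $|r_i|$ differs from $1$.* Then one of $r_i$ and $r_{\tau(i)}$, call it $q$, has $0<|q|<1$. If (8) holds, then $\theta(0)=q\,\theta(0)$, so $\theta(0)=0$, and for $x\ne0$,
  $$\frac{\theta(x)}{x}=\frac{\theta(q^{2n}x)}{q^{2n}x}\xrightarrow[n\to\infty]{}\theta'_{\operatorname{sign}x}(0).$$
  So $\theta$ is a leaky ReLU, with $\alpha_+\ne\alpha_-$ because it is not affine. Such a function satisfies $\theta(rx)=r\theta(x)$ identically for every $r>0$. It does so for no $r<0$, since $x=1$ would give $\alpha_-r=r\alpha_+$. Hence (8) holds if and only if $\theta$ is a leaky ReLU and every $r_i$ is positive. This is (b). □

### A.4 Additional remarks on the hypotheses

These two examples are not used in the proofs.

**Condition (S).** Take $D=D'=1$, trivial representations and $E=F$. By extending a basis, choose a linear functional $\ell$ on $F$ that vanishes on finitely supported signals and equals $1$ on the constant signal $1$. The linear map

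$$\phi(f)(x)=\ell\big(y\mapsto f(x+y)+f(x-y)\big)$$

is nonzero and satisfies $\phi(J_cf)(x)=\phi(f)(c-x)$, so it is equivariant. It sends every $\delta_yv$ to zero, so it is not a convolution.

**Derivatives at the origin.** Continuity cannot replace this hypothesis in Theorem 3. The function $\theta(x)=x\sin(2\pi\log_2|x|)$, with $\theta(0)=0$, is continuous and satisfies (8) for $R=\left(\begin{smallmatrix}0&2\\1/2&0\end{smallmatrix}\right)$, but it is not a leaky ReLU. It belongs to the class of $2$-multiplicative functions identified by Pacini et al. [10].
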